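\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{physics}
\usepackage{bm}
\usepackage{hyperref}
\usepackage{cleveref}

\title{Boson-Sampling Generative Models Are Universal\\ for Random Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\maketitle

\begin{abstract}
A Boson Sampling Born Machine becomes universal when a fixed readout map is applied to its photon counts, but only at exponential size. We ask what a fixed readout achieves at polynomial size, and show that it reproduces every parametrized qubit circuit at random parameters. Given a circuit of Clifford gates and independently parametrized Pauli rotations, we construct a passive interferometer of logarithmic depth and an efficient readout. Together they output uniformly random angles and a sample of the circuit at those angles, to any inverse-polynomial error in total variation distance. The input can consist of multi-photon Fock states or of squeezed vacua. Each mode is measured once, with no postselection, switching or feed-forward. Gaussian boson sampling can therefore generate samples of random IQP circuits and of circuits with Haar-random gates, and its approximate hardness follows from the average-case conjecture for any one qubit architecture with uniformly random angles. The main tool is a Kerr nonlinearity of arbitrary strength, obtained almost deterministically by counting the photons left in a chain of local oscillators. The angles are drawn by the device. Prescribed angles and single-photon inputs remain open.
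\end{abstract}

\section{Introduction}

Some quantum generative models can be trained on a classical computer even though sampling from them appears to need quantum hardware. This was developed for instantaneous quantum polynomial-time (IQP) circuits \cite{recio} and then for linear optics, with Fock inputs \cite{kurkin,gottlieb} and with squeezed inputs \cite{kolarovszki,rubio}. Kurkin et al.\ \cite{kurkin} asked how far the analogy between the two settings goes. They extended the Boson Sampling Born Machine (BSBM) by a fixed \emph{readout map}, and showed that the extended model represents every distribution on $n$ bits once it has $2^n$ modes. At polynomial size, they showed that it retains the hardness of boson sampling itself. This leaves open whether an optical model of polynomial size can produce any of the hard distributions of qubit models.

The usual expectation is that it cannot. Linear-optical entangling gates are probabilistic, and scalable schemes repair their failures by adapting the circuit to earlier measurements \cite{klm} or by starting from entangled photons \cite{gimeno}. Measurement-induced Kerr gates likewise use postselection or feed-forward \cite{scheel,sefi}. Boson sampling has none of these resources. Qubit circuits have been embedded in it through events of exponentially small probability \cite{aa}, which an approximate sampler may ignore. Accordingly, the hardness of approximate boson sampling rests on its own conjectures about permanents and hafnians \cite{aa,hamilton,grier,shou}. Shallow qubit circuits can simulate boson sampling \cite{oh}, but we know of no reduction in the opposite direction that preserves total variation distance.

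We give such a reduction. Let $q_{\bm\varphi}$ be the output distribution of a qubit circuit of any architecture and depth, with rotation angles $\bm\varphi$. \Cref{thm:main} constructs a polynomial-size boson sampler with an efficient readout whose output is close to
\begin{equation}\label{eq:joint}
(\bm\varphi,y),\qquad \bm\varphi\ \text{uniformly random},\qquad y\sim q_{\bm\varphi}.
\end{equation}
Joint distributions of this kind are used in \cite{kmd} to obtain separations in generative learning. We make two changes to the model of \cite{kurkin}, both raised there as open directions: we keep outcomes with collisions, and we allow other input states. With squeezed inputs the resulting device is an ordinary Gaussian boson sampler with polynomially many photons.

The construction uses several known ideas. A bright Fock state can serve as a phase reference \cite{javanainen,molmer}, and measurements of number and phase can teleport photon number \cite{milburn}. A strong Kerr interaction turns coherent states into cat states \cite{yurke}. Measuring a graph state in random bases runs a random circuit \cite{raussendorf,haferkamp}. The new step is \Cref{thm:kerr}, which produces the Kerr interaction. Each link in a long chain of phase references contributes a small Kerr phase of a fixed sign and a much smaller amount of noise. All other effects of the random outcomes are phase rotations, which the readout can undo afterwards.

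\Cref{sec:prelim} defines the models. \Cref{sec:references} builds phase references from the allowed inputs, and \Cref{sec:kerr} constructs the Kerr measurement. \Cref{sec:universality} proves the main theorem and its consequences for hardness. \Cref{sec:discussion} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear optics}

For a mode $a$ we write $\hat n=a^\dagger a$, $\hat x=(a+a^\dagger)/\sqrt2$ and $\hat p=(a-a^\dagger)/(i\sqrt2)$. For several modes, $\hat n$ is the total photon number. Coherent states are $\ket\alpha=D(\alpha)\ket0$, where $D$ is the displacement operator. Homodyne detection measures a quadrature. Heterodyne detection has outcome $\alpha\in\mathbb C$ and Kraus operator $\pi^{-1/2}\bra\alpha$.

The \emph{error} of an approximation is the trace distance between the resulting states, including any classical outcomes that are kept. For distributions this is total variation distance. The letter $C$ denotes an absolute constant, which may change from line to line.

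\subsection{Extended Boson Sampling Born Machines}

\begin{definition}[Extended model]\label{def:model}
A \emph{boson sampler} applies a fixed passive interferometer to a product state and counts the photons in every output mode. It has \emph{type F} if each input is a Fock state, and \emph{type G} if each input is a single-mode squeezed vacuum. Both types allow vacuum inputs. Its \emph{size} is the number of modes plus the mean total photon number. Its \emph{depth} is the number of layers of beam splitters, which may join any two modes. An \emph{extended BSBM} is a boson sampler followed by a fixed deterministic map from photon counts to bitstrings.
\end{definition}

No outcome is rejected. We may let the readout use fair random bits, because extra modes supply them. For type F, send one photon onto a balanced beam splitter. For type G, two squeezed vacua and a beam splitter prepare
\begin{equation}\label{eq:tmsv}
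\sqrt{1-\lambda^2}\sum_{j\ge0}\lambda^j\ket{j,j},
\end{equation}
which for $\lambda^2=1/2$ is empty with probability $1/2$.

\subsection{Parametrized qubit circuits}

\begin{definition}[Random-parameter distribution]
A \emph{parametrized circuit} $\mathcal C$ acts on $\ket{0^n}$ by gates $H$, $S$, $\mathrm{CZ}$ and rotations $e^{i\varphi_jZ}$, $j=1,\dots,\ell$, with each parameter used once. Its size $s$ is the number of qubits plus gates. Let $q_{\bm\varphi}$ be its output distribution in the computational basis. We write $J_{\mathcal C}$ for the law of \eqref{eq:joint} with $\bm\varphi$ uniform on $[0,\pi)^\ell$. We write $J_{\mathcal C,d}$ for the same law with each reported angle rounded down to a multiple of $\pi2^{-d}$.
\end{definition}

Angles are always taken modulo $\pi$. A rotation about any Pauli string is Clifford-conjugate to a $Z$ rotation, so the definition covers IQP Born machines with generators of any weight, as well as deep variational circuits.

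\section{Phase references from Fock and squeezed inputs}\label{sec:references}

It is convenient to work with lasers whose phase is a quantum variable and whose remaining photons can be counted. This section defines that model and reduces it to \Cref{def:model}.

\begin{definition}[Reference network]\label{def:network}
A \emph{reference network} has finitely many nodes. Node $v$ carries the Hilbert space $L^2([0,2\pi),d\theta_v/2\pi)$, initially in the constant state. Its \emph{charge} is the observable with eigenvectors $e^{iT\theta_v}$ and eigenvalues $T\in\mathbb Z$. Each optical input is vacuum or one of the following.
\begin{enumerate}
\item A \emph{beam} of node $v$ with nominal amplitude $A$. This is the coherent state $\ket{A\zeta e^{i\theta_v}}$, controlled by $\theta_v$. We call $\zeta$ its \emph{gain}.
\item An \emph{ancilla} of nominal size $R$. This is a Fock state $\ket r$.
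\end{enumerate}
In type F, $\zeta=1$ and $r=R$. In type G, all gains and ancilla sizes are independent, $\zeta$ has density $e^{-|\zeta|^2}/\pi$, and $r$ is geometric with mean $R$. A fixed interferometer is applied, all modes are counted, and all charges are measured. The \emph{record} consists of these outcomes and all values of $\zeta$ and $r$. The size is the number of nodes and modes plus $\sum A^2+\sum R$.
\end{definition}

The interferometer cannot depend on the gains or the ancilla sizes. Only the postprocessing sees them.

\subsection{Devices driven by a node}

A beam can be split into several coherent states with the same gain. A \emph{device at $v$} mixes signal modes with such coherent states from $v$ and with fresh ancillas. It then counts all outputs except the outgoing signal modes.

Fix the gains and ancilla sizes. Let $M_o(\theta_v)$ be the Kraus operator on the signal for the count pattern $o$, and let $c(o)$ be the number of counted photons minus the number of ancilla photons. The coherent inputs are obtained from those at $\theta_v=0$ by a phase rotation, and the interferometer conserves photon number. Hence
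\begin{equation}\label{eq:covariance}
M_o(\theta_v)=e^{ic(o)\theta_v}\,e^{i\theta_v\hat n}M_o(0)\,e^{-i\theta_v\hat n}.
\end{equation}
All operations before the charge measurement are diagonal in $\theta_v$. The first factor in \eqref{eq:covariance} is therefore removed by subtracting $c(o)$ from the measured charge. \emph{We always make such known integer corrections.} A device is then an ordinary optical instrument conjugated by $e^{i\theta_v\hat n}$, and we say that it acts \emph{in the frame of $v$}.

\begin{lemma}[Finite local oscillators]\label{lem:devices}
Let a signal mode, possibly entangled with other systems, satisfy $\langle\hat n\rangle+1\le E$. Given a coherent state of known amplitude $\beta$ with $|\beta|\ge\poly(E/\delta)$, fixed devices perform the following with error at most $\delta$: homodyne detection along the axis $\arg\beta$; heterodyne detection; and the displacement $D(\sqrt\tau\beta)$, for any preset $\tau\le\delta^2/(4E)$.
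\end{lemma}

This is a quantitative form of the usual strong-oscillator limit \cite{tyc}, and we prove it in Appendix~\ref{app:devices}. Since $e^{i\theta_v\hat n}$ preserves photon number, it also holds in the frame of a node.

We will describe networks using ideal devices. In every use, the mean photon number of the signal, conditioned on the gain of the device, is polynomially bounded independently of the oscillator strengths. Also $\Pr[|\zeta|<\delta]\le\delta^2$. We can thus replace real devices by ideal ones in the order in which they act. Polynomial nominal amplitudes give error $O(\delta)$ per device.

\subsection{Realization by a boson sampler}

\begin{lemma}[Realizing a network]\label{lem:realize}
The record of a reference network of size $Q$ can be sampled with error $\delta$ by a boson sampler of the same type and of size $\poly(Q/\delta)$, followed by efficient postprocessing. The depth increases by $O(\log Q)$.
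\end{lemma}

\begin{proof}
Send $\ket B$ onto a beam splitter of reflectivity $\tau$. The result is
\[
\sum_j\sqrt{\tbinom Bj\tau^j(1-\tau)^{B-j}}\;\ket{B-j}\ket j.
\]
Identify the state $\ket{B-j}$ of the first mode with $e^{ij\theta}$. Counting that mode then measures the charge. Replacing the binomial law by the Poisson law of mean $\tau B$ gives exactly a node with the coherent state $\ket{\sqrt{\tau B}e^{i\theta}}$. The squared norm of the change is at most the $\ell^1$ distance between the two laws, which is at most $2B\tau^2$ \cite{lecam}.

For type F, let $A_0^2$ be the sum of the squared amplitudes of the beams of a node. Take $\tau=A_0^2/B$ and split the coherent state into these beams by a binary tree. The squared error is at most $2A_0^4/B$, so polynomial $B$ suffices.

For type G, counting one arm of \eqref{eq:tmsv} prepares a Fock state with a known geometric photon number of any desired mean. This supplies the ancillas. For each node, prepare $\ket B$ in this way with mean $\bar B\ge1/\delta$, and take $\tau=A_0^2/\bar B$ for a large $A_0$. We obtain a node with phase $\theta'$, with mean squared error at most $2A_0^4/\bar B$. Its known intensity $\tau B$ is at least $\delta A_0^2$, except with probability $2\delta$.

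For each required beam of nominal amplitude $A$, prepare \eqref{eq:tmsv} with $\lambda^2=A^2/(1+A^2)$. Heterodyne its first arm in the frame of this node. The second arm is left in
\[
\sqrt{(1-\lambda^2)/\pi}\;e^{-(1-\lambda^2)|\alpha|^2/2}\,\ket{\lambda\bar\alpha e^{-i\theta'}}.
\]
Put $\theta_v=-\theta'$, which reverses the sign of the charge. This is then a beam with the known standard Gaussian gain $\zeta=\lambda\bar\alpha/A$. Choose $A_0$ large enough for \Cref{lem:devices}, and then choose $\bar B$. Finally, replace $\delta$ by $\delta/(CQ)$ to account for all nodes and devices.
\end{proof}

\section{A Kerr nonlinearity without feed-forward}\label{sec:kerr}

We first explain the mechanism. Consider a pulse of about $N$ photons that is squeezed along the tilted line $p=Kx$. Its photon-number amplitudes carry a quadratic phase of order $(K/N)j^2$. Emit the pulse from one node and heterodyne it at the next. In a chain of such links, the charge measurements force the photon numbers of all pulses to equal that of a signal mode, up to known integers. The quadratic phases therefore add, and about $N/K$ links give a Kerr phase of order one. Each link also adds phase noise of variance $O(1/N)$. The total variance is $O(1/K)$, which vanishes for strong squeezing.

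\subsection{Squeezing in the frame of a node}

The squeezing axis has to follow the phase of the emitting node, so even in type G we must prepare the squeezing there. Squeezing can be distilled from Fock states by postselection \cite{filip}. We accept every outcome and estimate the center of the squeezed state instead.

\begin{lemma}[Squeezing with a known center]\label{lem:squeeze}
Let $K$ be a sufficiently large integer. Using $\poly(K)$ ancillas of nominal size $\poly(K)$, a fixed interferometer and ideal homodyne detection, one can prepare a single-mode state $g_w$ with the following property. Here $w$ lists the ancilla sizes and homodyne outcomes. There is a real number $\xi(w)$, computable in time $\poly(K)$, such that
\begin{equation}\label{eq:squeeze}
\E\,\|(\hat p-K\hat x-\xi)g_w\|^2\le C,\qquad |\xi|\le K^C,\qquad \E\,\|(\hat n+1)^2g_w\|^2\le K^C.
\end{equation}
\end{lemma}

\begin{proof}
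Put $R=K^6$ and $M=R^4$. Take $M$ ancillas of nominal size $R$, with actual sizes $r_i$. Their position quadratures commute, so we can regard them as random variables $x_i$. The pairs $(r_i,x_i)$ are independent and identically distributed, and $x_i$ is symmetric given $r_i$.

Apply a real orthogonal interferometer whose first output has quadrature $X=M^{-1/2}\sum_ix_i$. A binary tree suffices. Measure $\hat x$ on all other outputs. This reveals all the differences $x_i-X/\sqrt M$.

Let $\nu_r=\sqrt{8r+4}$, and let $L_r$ be the Laguerre polynomial. Then
\[
\chi_r:=\bra r e^{i\nu_r\hat x}\ket r=e^{-(2r+1)}L_r(4r+2).
\]
By the Plancherel--Rotach formula at the turning point \cite[Theorem 8.22.8]{szego}, $r^{1/3}|\chi_r|$ tends to a positive constant. Let $\rho=\Pr[R\le r_i\le2R]$. In type F this is $1$, and in type G it is at least $e^{-1}(1-e^{-1})$. Define
\[
u_r(x)=\frac{\sin(\nu_rx)}{\rho\,\nu_r\chi_r}\quad(R\le r\le2R),\qquad u_r=0\quad\text{otherwise}.
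\]
Then $\E\,u_{r_i}(x_i)=0$ and $\E\,u'_{r_i}(x_i)=1$. Moreover $|u_r|\le CR^{-1/6}$, $|u_r'|\le CR^{1/3}$ and $|u_r''|\le CR^{5/6}$.

We use the one-step location estimator
\[
\widetilde X=-M^{-1/2}\sum_iu_{r_i}\bigl(x_i-X/\sqrt M\bigr),
\]
which is a function of $w$. Taylor's theorem gives
\[
\widetilde X-X=-\frac1{\sqrt M}\sum_iu_{r_i}(x_i)
+X\Bigl(\frac1M\sum_iu'_{r_i}(x_i)-1\Bigr)
+O\Bigl(\frac{R^{5/6}X^2}{\sqrt M}\Bigr).
\]
For independent centered variables $Y_i$ with a common law, $\E(M^{-1/2}\sum_iY_i)^4\le3\,\E Y_1^4$. In particular $\E X^4\le CR^2$. Using Cauchy--Schwarz for the middle term, the three terms have $L^2$ norms at most
\[
CR^{-1/6},\qquad CR^{5/6}M^{-1/2},\qquad CR^{11/6}M^{-1/2}.
\]
Each is at most $C/K$. The state $g$ of the unmeasured output therefore satisfies
\[
\E\,\|(\hat x-\widetilde X)g\|^2=\E(X-\widetilde X)^2\le C/K^2.
\]
A fixed phase shift turns this quadrature into $(\hat p-K\hat x)/\sqrt{1+K^2}$. Taking $\xi=\sqrt{1+K^2}\,\widetilde X$ gives the first two bounds. The third holds because the output mode contains at most $\sum_ir_i$ photons.
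\end{proof}

\subsection{One link}

A \emph{link from $u$ to $v$}, with parameters $K$ and $N$, is built as follows. At $u$, prepare three independent copies of the state of \Cref{lem:squeeze}, and displace each by the nominal amount $\sqrt N$. All oscillators for copy $i$ come from one fresh beam, with gain $\zeta_i$. Heterodyne the three modes at $v$.

We use three modes so that $\bm\zeta=(\zeta_1,\zeta_2,\zeta_3)$ has bounded inverse moments:
\begin{equation}\label{eq:moments}
m_0:=\E\|\bm\zeta\|^{-2}\in\{1/3,\,1/2\},\qquad \E\|\bm\zeta\|^{-4}\le1/2.
\end{equation}
Indeed, $\|\bm\zeta\|^2$ equals $3$ in type F and has density $t^2e^{-t}/2$ in type G.

The phase of $\zeta_i$ rotates all of copy $i$. This rotation commutes with the total photon number, so we absorb it into the heterodyne outcome $\bm\alpha\in\mathbb C^3$. In the frame of $u$ the emitted state is then
\[
G=D(\bm\beta)g,\qquad \beta_i=\sqrt N|\zeta_i|,\qquad g=g_{w_1}\otimes g_{w_2}\otimes g_{w_3},
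\]
with $g$ independent of $\bm\zeta$. Write $o=(\bm\zeta,\bm w,\bm\alpha)$ for the outcome of the link. Let $\int do$ denote expectation over $\bm\zeta,\bm w$ and Lebesgue integration over $\bm\alpha$. By \eqref{eq:covariance}, the link multiplies the wavefunction of the nodes by
\begin{equation}\label{eq:link}
\sum_{j\in\mathbb Z}f_o(j)\,e^{ij(\theta_u-\theta_v)},\qquad
f_o(j)=\pi^{-3/2}\bra{\bm\alpha}\Pi_j\ket G.
\end{equation}
Here $\Pi_j$ projects onto total photon number $j$, and $\Pi_j=0$ for $j<0$. We have $\int do\sum_j|f_o(j)|^2=1$. The next lemma says that $f_o$ is a quadratic phase times a slowly varying function.

\begin{lemma}[Quadratic phase of a link]\label{lem:link}
Let $\kappa_o=K/(4N\|\bm\zeta\|^2)$. There is an efficiently computable real number $\psi_o$ such that $\tilde f_o(j):=e^{-i\kappa_oj^2-i\psi_oj}f_o(j)$ satisfies
\begin{equation}\label{eq:smooth}
\int do\sum_j\bigl|\tilde f_o(j)-\tilde f_o(j-1)\bigr|^2\le\frac CN+\frac{K^C}{N^2}.
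\end{equation}
\end{lemma}

\begin{proof}
Fix $\bm\zeta$ and put $b=\|\bm\beta\|$, so that $\kappa_o=K/(4b^2)$. By \eqref{eq:moments}, it suffices to prove the conditional bound $C/b^2+K^C/b^4$. The left side is always at most $4$, so we may assume $b\ge1$.

Consider the mode $a=\sum_i(\beta_i/b)a_i$, with quadratures $\hat x,\hat p$ and number operator $\hat n_a$. Put $\alpha_*=\sum_i(\beta_i/b)\alpha_i$ and $\xi=\sum_i(\beta_i/b)\xi(w_i)$. By the triangle inequality, \eqref{eq:squeeze} holds for $g$ with these quadratures and with the total number $\hat n$. All norms below are root-mean-square over $\bm w$. In particular, a fixed polynomial of degree at most four in the mode operators maps $g$ to a vector of norm at most $K^C$.

Let $V=a^\dagger(\hat n_a+1)^{-1/2}$ be the isometry that adds one photon to $a$, and define
\[
\Lambda(j)=\frac{\xi}{\sqrt2\,b}+2\kappa_o(j-b^2).
\]

\emph{Step 1: adding a photon acts as a phase.} We claim that
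\begin{equation}\label{eq:step1}
\|VG-e^{-i\Lambda(\hat n)}G\|\le C/b+K^C/b^2.
\end{equation}
Put $\Delta=(\hat n_a+1)/b^2-1$. For $r\ge0$,
\[
0\le1-\tfrac12r(3-r^2)=\tfrac12(r-1)^2(r+2)\le(r^2-1)^2.
\]
Applying this with $r=\sqrt{\hat n_a+1}/b$ gives
\[
\|VG-b^{-1}a^\dagger(1-\Delta/2)G\|\le\|\Delta^2G\|.
\]
Also $\|(e^{-i\Lambda(\hat n)}-1+i\Lambda(\hat n))G\|\le\|\Lambda(\hat n)^2G\|/2$. Writing $D=D(\bm\beta)$, we have
\[
D^\dagger a^\dagger D=b+a^\dagger,\qquad
D^\dagger\Delta D=\frac{\sqrt2\,\hat x}b+\frac{\hat n_a+1}{b^2},\qquad
D^\dagger\Lambda(\hat n)D=\frac{\xi+K\hat x}{\sqrt2\,b}+\frac{K\hat n}{2b^2}.
\]
Thus $\|\Delta^2G\|$ and $\|\Lambda(\hat n)^2G\|$ are at most $K^C/b^2$. Since $a^\dagger-\hat x/\sqrt2=-i\hat p/\sqrt2$, we obtain
\[
D^\dagger VG=g-\frac{i\hat p}{\sqrt2\,b}\,g,\qquad
D^\dagger e^{-i\Lambda(\hat n)}G=g-\frac{i(\xi+K\hat x)}{\sqrt2\,b}\,g,
\]
both up to vectors of norm $K^C/b^2$. The first bound in \eqref{eq:squeeze} now proves \eqref{eq:step1}.

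\emph{Step 2: adding a photon shifts $j$.} Define isometries into and on $L^2(\mathbb C^3\times\mathbb Z)$ by
\[
(\mathcal J\phi)(\bm\alpha,j)=\pi^{-3/2}\bra{\bm\alpha}\Pi_j\ket\phi,\qquad
(\mathcal Sf)(\bm\alpha,j)=e^{-i\arg\alpha_*}f(\bm\alpha,j-1).
\]
Integration in polar coordinates gives
\[
\int e^{-i\arg\alpha_*}\ketbra{\bm\alpha}{\bm\alpha}\,\frac{d\bm\alpha}{\pi^3}=V\omega(\hat n_a),\qquad
\omega(k)=\frac{\Gamma(k+3/2)}{\sqrt{k!\,(k+1)!}}.
\]
Log-convexity of $\Gamma$ implies $1\ge\omega(k)\ge\omega(k)^2\ge(k+\frac12)/(k+1)$. Since $V$ raises the total photon number by one, $\langle\mathcal JVG,\mathcal S\mathcal JG\rangle=\bra G\omega(\hat n_a)\ket G$. Therefore
\begin{equation}\label{eq:step2}
\|\mathcal JVG-\mathcal S\mathcal JG\|^2\le\E\bra G(\hat n_a+1)^{-1}\ket G\le 2/b^2+K^C/b^4.
\end{equation}
The last step uses $(\hat n_a+1)^{-1}\le2/b^2+16\Delta^4$, which follows by separating the cases $|\Delta|\le1/2$ and $|\Delta|>1/2$.

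\emph{Step 3: conclusion.} Set
\[
\psi_o=-\arg\alpha_*+\frac{\xi}{\sqrt2\,b}-\frac K2+\kappa_o.
\]
Then $\kappa_o(2j-1)+\psi_o=\Lambda(j)-\arg\alpha_*$, and hence
\[
|\tilde f_o(j)-\tilde f_o(j-1)|=\bigl|e^{-i\Lambda(j)}f_o(j)-e^{-i\arg\alpha_*}f_o(j-1)\bigr|.
\]
The right side is the modulus of $\mathcal Je^{-i\Lambda(\hat n)}G-\mathcal S\mathcal JG$ at $(\bm\alpha,j)$. Equations \eqref{eq:step1} and \eqref{eq:step2} give the required bound.
\end{proof}

\subsection{A chain of links}

\begin{theorem}[Non-adaptive Kerr measurement]\label{thm:kerr}
Let $\kappa\in\mathbb R$, $W\ge1$ and $\delta\in(0,1)$. In either type, a subnetwork of size $\poly(W/\delta)$ attached to a node $v$ measures a signal mode with the Kraus operators
\[
\pi^{-1/2}\bra\alpha e^{i\kappa\hat n^2}e^{-i\theta_v\hat n},\qquad\alpha\in\mathbb C,
\]
up to error $\delta$. This holds for every joint state $\Psi$ of the signal, the node and other systems with $\|\hat n^2\Psi\|\le W$. The outcome $\alpha$ and the correction to the charge of $v$ are efficiently computable from the record of the subnetwork.
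\end{theorem}

\begin{proof}
Only $\kappa$ modulo $2\pi$ matters, so assume $1\le\kappa<1+2\pi$. Let $L$ be even and put $N=LKm_0/(4\kappa)$. Introduce new nodes $1,\dots,L$, and call $v$ node $L+1$. Heterodyne the signal at node $1$, with outcome $\alpha_0$. Join nodes $t$ and $t+1$ by a link, directed from $t$ to $t+1$ for odd $t$ and in the opposite direction for even $t$. Put $\sigma_t=(-1)^{t+1}$. Write $o_t$ for the outcome of link $t$, and abbreviate $f_t=f_{o_t}$, and similarly $\tilde f_t,\kappa_t,\psi_t$.

\emph{The Kraus operator.} Let $T_t$ be the measured charge of node $t$, and put $s_t=T_1+\dots+T_t$. The vector $(s_1,\dots,s_L)$ ranges over all of $\mathbb Z^L$. If the signal has $n$ photons, \eqref{eq:link} shows that the wavefunction before the charge measurements is multiplied by
\[
\pi^{-1/2}\braket{\alpha_0}{n}\,e^{-in\theta_1}\prod_{t=1}^L\sum_{j_t}f_t(\sigma_tj_t)\,e^{ij_t(\theta_t-\theta_{t+1})}.
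\]
Projecting onto the measured charges imposes $j_1-n=T_1$ and $j_t-j_{t-1}=T_t$. Thus $j_t=n+s_t$. After correcting the known factor $e^{-is_L\theta_v}$, the Kraus operator is
\[
\pi^{-1/2}\bra{\alpha_0}\prod_tf_t\bigl(\sigma_t(\hat n+s_t)\bigr)\;e^{-i\theta_v\hat n}.
\]
Define $\Phi=\sum_t(2\kappa_ts_t+\sigma_t\psi_t)$ and report $\alpha=\alpha_0e^{-i\Phi}$. Up to a scalar phase, the operator becomes
\begin{equation}\label{eq:chain}
\pi^{-1/2}\bra\alpha\prod_t\Bigl[e^{i\kappa_t\hat n^2}\tilde f_t\bigl(\sigma_t(\hat n+s_t)\bigr)\Bigr]e^{-i\theta_v\hat n}.
\end{equation}
For fixed $o_t$ and $s_t$, the change from $\alpha_0$ to $\alpha$ preserves Lebesgue measure. We can therefore discard all $o_t$ and $s_t$ at fixed $\alpha$. Each bracket in \eqref{eq:chain} then becomes a separate channel acting before the heterodyne detector.

\emph{Each channel is a mixture of unitaries.} Put $F_o(\vartheta)=\sum_j\tilde f_o(j)e^{ij\vartheta}$. Give $(o,\vartheta)$ the probability law $|F_o(\vartheta)|^2\,do\,d\vartheta/2\pi$, with $\vartheta\in[-\pi,\pi)$. By Parseval's identity, channel $t$ multiplies $\ketbra{n}{n'}$ by
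\[
\int do\;e^{i\kappa_o(n^2-n'^2)}\sum_{s\in\mathbb Z}\tilde f_o\bigl(\sigma_t(n+s)\bigr)\overline{\tilde f_o\bigl(\sigma_t(n'+s)\bigr)}
=\E\,e^{i\kappa_o(n^2-n'^2)-i\sigma_t\vartheta(n-n')}.
\]
The composition is therefore the average of conjugation by
\[
e^{i\bar\kappa\hat n^2-i\bar\vartheta\hat n},\qquad
\bar\kappa=\sum_t\kappa_t,\qquad\bar\vartheta=\sum_t\sigma_t\vartheta_t,
\]
where the pairs $(\kappa_t,\vartheta_t)$ are independent and identically distributed.

\emph{The error.} Since $\kappa_o=\kappa/(Lm_0\|\bm\zeta\|^2)$, equation \eqref{eq:moments} gives $\E\bar\kappa=\kappa$ and $\operatorname{Var}\bar\kappa\le C/L$. The left side of \eqref{eq:smooth} equals $\E|1-e^{i\vartheta}|^2$, and $|\vartheta|\le\frac\pi2|1-e^{i\vartheta}|$. The alternating directions make $\E\bar\vartheta=0$. Consequently
\[
\E\bar\vartheta^2\le L\,\E\vartheta^2\le\frac CK+\frac{K^C}L.
\]
The error on $\Psi$ is at most
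\[
\E|\bar\kappa-\kappa|\,\|\hat n^2\Psi\|+\E|\bar\vartheta|\,\|\hat n\Psi\|
\le CW\Bigl(\frac1K+\frac{K^C}L\Bigr)^{1/2}.
\]
Choose $K$ to be a large multiple of $(W/\delta)^2$, and then $L$ to be a sufficiently large polynomial in $K$. This makes the error at most $\delta/2$. \Cref{lem:devices} replaces the ideal devices at a further cost of $\delta/2$.
\end{proof}

\begin{remark}[The chain is parallel]
No light passes from one link to the next. Neighboring links only share a source. The optical depth of the subnetwork is $O(\log K)$, independently of $L$.
\end{remark}

\section{Extended model: universality, hardness and classical training}\label{sec:universality}

\begin{theorem}[Universality at random parameters]\label{thm:main}
Let $\mathcal C$ be a parametrized circuit of size $s$, let $d\ge1$, and let $\varepsilon\in(0,1/2)$. For each of the types F and G, there is an extended BSBM whose output is within total variation distance $\varepsilon$ of $J_{\mathcal C,d}$. Its size, the running time of its readout, and the classical time needed to construct both are $\poly(s,d,1/\varepsilon)$. Its depth is $O(\log(s/\varepsilon))$.
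\end{theorem}

The qubits will be stored in the phases of the nodes. We measure each phase modulo $\pi$, which leaves one bit undetermined. The Kerr measurement does this while also entangling the bits, and the parity of the charge measures each bit in the $X$ basis.

\subsection{Graph states from phase references}

Fix a graph on vertices $1,\dots,V$, integers $k_v$, and a set $\mathcal M$ of marked vertices. For angles $\bm\mu=(\mu_v)_{v\in\mathcal M}$, let $P_{\bm\mu}$ be the distribution obtained by measuring every qubit of
\begin{equation}\label{eq:graph}
\prod_{v\in\mathcal M}e^{i\mu_vZ_v}\prod_vS_v^{k_v}\prod_{\text{edges }uv}\mathrm{CZ}_{uv}\;\ket+^{\otimes V}
\end{equation}
in the $X$ basis.

\begin{lemma}[Randomly measured graph states]\label{lem:graph}
In either type, a reference network of size $\poly(V/\delta)$ with efficient postprocessing samples, with error $\delta$, a pair $(\bm\mu,y)$ in which $\bm\mu$ is uniform and $y\sim P_{\bm\mu}$.
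\end{lemma}

\begin{proof}
Let $\eta=\delta/(CV^2)$. Apart from those inside the subnetworks of \Cref{thm:kerr}, we use $O(V^2)$ beams. Except with probability $O(V^2\eta)$, all their gains have modulus in $[\eta,1/\eta]$. Fix such gains.

\emph{The qubits.} Take nodes $0,1,\dots,V$ and write
\[
\theta_v-\theta_0=t_v+\pi c_v\pmod{2\pi},\qquad t_v\in[0,\pi),\quad c_v\in\{0,1\}.
\]
This identifies the space of the nodes with $L^2(\theta_0,\bm t)\otimes(\mathbb C^2)^{\otimes V}$. The initial state is a constant function times $\ket+^{\otimes V}$. The parity of the charge of node $v\ge1$ is the translation $\theta_v\mapsto\theta_v+\pi$, which is the Pauli operator $X_v$.

We keep only these parities from the charges of nodes $0,\dots,V$. Every other operation on them is diagonal in the phases. Everything therefore commutes with $\theta_0$ and $\bm t$. We may treat these as independent uniform classical variables, hidden from the readout. Put $t_0=0$ and $Z_0=1$.

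\emph{Clifford gates.} Send a beam of node $u$, with nominal amplitude $\eta^{-11}$, into the measurement of \Cref{thm:kerr} at node $v$. Its known amplitude $\gamma$ satisfies $\eta^{-10}\le|\gamma|\le\eta^{-12}$. Use $\kappa=\pi/2$, error $\eta$, and $W=C\eta^{-48}$.

In the frame of $v$, the beam has amplitude $\gamma'Z_uZ_v$, where $\gamma'=\gamma e^{i(t_u-t_v)}$. The Yurke--Stoler identity
\[
e^{i\pi\hat n^2/2}\ket\beta=\tfrac1{\sqrt2}\bigl(e^{i\pi/4}\ket\beta+e^{-i\pi/4}\ket{-\beta}\bigr)
\]
holds because $e^{i\pi n^2/2}$ is $1$ for even $n$ and $i$ for odd $n$. The Kraus operator on the qubits is thus
\begin{equation}\label{eq:cat}
\frac1{\sqrt{2\pi}}\Bigl(\braket{\alpha}{\gamma'}\,e^{i\pi Z_uZ_v/4}+\braket{\alpha}{-\gamma'}\,e^{-i\pi Z_uZ_v/4}\Bigr).
\end{equation}
Restrict each function $\pi^{-1/2}\braket{\alpha}{\pm\gamma'}$ to the disc of radius $1/\eta$ about $\pm\gamma'$, and renormalize. This changes the associated isometry by $O(e^{-1/(2\eta^2)})=O(\eta)$ in norm. The two discs are disjoint. The operation now picks a uniform sign, applies $e^{\pm i\pi Z_uZ_v/4}$, and reports a point $\alpha$ whose argument is within $2\eta^9$ of that of $\pm\gamma'$. Neither the sign nor $\alpha$ depends on the state of the qubits.

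Up to phases, $\mathrm{CZ}_{uv}=e^{i\pi(Z_uZ_v-Z_u-Z_v)/4}$ and $S=e^{-i\pi Z/4}$. Apply the operation once for each edge, and between one and four times from each vertex to node $0$. Since $e^{i\pi Z/4}$ has order four up to a phase, this realizes the Clifford gates in \eqref{eq:graph} when all signs are positive. A negative sign adds a factor $Z_uZ_v$, which only flips the corresponding output bits.

\emph{Random rotations.} For each marked vertex $v$, take one beam $a$ from $v$ and one beam $a'$ from node $0$, both of nominal amplitude $A=\eta^{-6}$. Apply the weak beam splitter $e^{i\tau B}$, where $B=a^\dagger a'+a'^\dagger a$ and $2\tau A^2=\eta^{-4}$.

In a coherent state with amplitudes $\beta,\beta'$, the operator $B$ has mean $2\operatorname{Re}(\beta\bar\beta')$ and variance $|\beta|^2+|\beta'|^2$. So $e^{i\tau B}$ multiplies that state by $e^{i\tau\langle B\rangle}$, up to a vector of norm $O(\tau A/\eta)=O(\eta)$. This bound is uniform in the phases. Counting the two beams afterwards only shifts the charges by known integers. The resulting gate is $e^{i\mu_vZ_v}$, with
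\begin{equation}\label{eq:angle}
\mu_v=h_v\cos(t_v+\phi_v),\qquad\eta^{-2}\le h_v\le\eta^{-6},
\end{equation}
where $h_v$ and $\phi_v$ are known from the gains.

These angles are independent, and each is $O(\eta)$-close to uniform modulo $\pi$. To see this, split $[0,\pi)$ into at most two intervals on which the cosine is monotone. Each contributes the density $\pi^{-1}(h_v^2-\mu^2)^{-1/2}$ on an interval. Removing the region $|\mu|>h_v-1$ removes mass $O(h_v^{-1/2})$. The remaining density $f$ has variation $O(h_v^{-1/2})$ as a function on $\mathbb R$. This variation bounds $|\sum_kf(\mu+\pi k)-\pi^{-1}\int f|$ for every $\mu$, which proves the claim.

\emph{The readout.} Each vertex $v$ has at least one operation to node $0$. From its outcome compute $\tilde t_v=\arg(\alpha/\gamma)\bmod\pi$. Except with probability $O(V\eta^9)$, every $t_v$ is more than $2\eta^9$ from $0$ and $\pi$. In that case $|\tilde t_v-t_v|\le2\eta^9$ for all $v$.

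The readout then knows the argument of every $\gamma'$ to within $4\eta^9$. It recovers all signs in \eqref{eq:cat} and corrects the output bits. Conditioned on the hidden variables and all outcomes $\alpha$, the corrected string $y$ has law $P_{\bm\mu}$. Substituting $\tilde t_v$ in \eqref{eq:angle} gives estimates with $|\tilde\mu_v-\mu_v|\le\eta^2$.

Report $\tilde{\bm\mu}+\bm e$ modulo $\pi$, where $\bm e$ has independent uniform entries in $[-\eta,\eta]$. Replacing this by $\bm\mu+\bm e$ changes the joint law with $y$ by $O(V\eta)$. So does making $\bm\mu$ exactly uniform. Finally, $P_{\bm\mu}$ and $P_{\bm\mu+\bm e}$ differ by at most $V\eta$. The total error is $O(V^2\eta)\le\delta$.
\end{proof}

\subsection{From graph states to arbitrary circuits}

\begin{proof}[Proof of \Cref{thm:main}]
Insert pairs of Hadamard gates so that $\mathcal C$ starts in $\ket+^{\otimes n}$, ends with $X$ measurements, and has at most one rotation on each wire segment between Hadamard gates. Replace each remaining Hadamard gate by the standard gadget \cite{raussendorf,bjs}: add a qubit in $\ket+$, apply $\mathrm{CZ}$, and measure the old qubit in the $X$ basis. For outcome $m$, the map from the old qubit to the new one is $X^mH/\sqrt2$.

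All gates are now diagonal. The new circuit is a measurement of a state \eqref{eq:graph} with $V=O(s)$ and one marked vertex for each parameter.

For every $\bm\mu$, the string $\bm m$ of gadget outcomes is uniform, because each gadget is a unitary divided by $\sqrt2$. So $\bm m$ is independent of $\bm\mu$. Commute the operators $X^m$ to the end of the circuit. Clifford gates map them to other Pauli operators, and a rotation at most changes the sign of its angle. The circuit actually applied thus has angles $\varphi_j=\pm\mu_j$ and is followed by a Pauli operator. The signs and this operator depend only on $\bm m$ and are efficiently computable.

Conditioned on $\bm m$, the vector $\bm\varphi$ is uniform. After undoing the final bit flips, the output has law $q_{\bm\varphi}$. Hence \Cref{lem:graph,lem:realize}, each with error $\varepsilon/10$, give a boson sampler and a postprocessing that approximate $J_{\mathcal C}$. Rounding gives $J_{\mathcal C,d}$.

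It remains to check resources. Each optical path crosses a constant number of binary trees with $\poly(s/\varepsilon)$ leaves, and a constant number of other beam splitters. This gives the depth. The mean photon number is polynomial, so polynomially many digits suffice for the optical parameters. The readout evaluates elementary functions of polynomially many numbers. Outside an event of probability $\varepsilon/2$, its arguments are at most $2^{\poly(s,d,1/\varepsilon)}$, and its denominators and distances to decision or rounding boundaries are at least the inverse of this. Polynomially many digits and random bits therefore suffice. The random bits come from extra modes, as in \Cref{sec:prelim}.
\end{proof}

Applied to IQP circuits, the theorem gives random IQP sampling with arbitrary generators. It also gives random circuit sampling with Haar-random gates.

\begin{corollary}[Haar-random gates]\label{cor:haar}
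Fix any layout of $s$ two-qubit gates. Draw the gates independently from the Haar measure on $\mathrm{PU}(4)$, and draw $y$ from the resulting circuit. In either type, an extended BSBM of size $\poly(s,d,1/\varepsilon)$ with an efficient readout can be coupled to this experiment so that, with probability $1-\varepsilon$, it outputs $y$ and the gates to precision $2^{-d}$.
\end{corollary}

\begin{proof}
Consider the product of rotations about the $15$ nontrivial two-qubit Pauli operators, with uniform angles. The map from angles to $\mathrm{PU}(4)$ is a local diffeomorphism at zero. Its law therefore dominates a multiple of the Haar measure on a neighborhood of the identity. The group is compact and connected, so some fixed convolution power dominates $c$ times the Haar measure everywhere, with $c>0$. Repeating that block $k$ times gives a gate within distance $(1-c)^k$ of Haar. Take $k=O(\log(s/\varepsilon))$ and apply \Cref{thm:main} with $d+O(\log(s/\varepsilon))$ digits.
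\end{proof}

\subsection{Hardness inherited from qubit circuits}

\begin{corollary}[Hardness]\label{cor:hard}
Suppose that a classical randomized algorithm samples the counts of every logarithmic-depth boson sampler of one of the two types, with error $\varepsilon$, in time polynomial in its size, its description length and $1/\varepsilon$. Then there is a randomized algorithm with an $\mathsf{NP}$ oracle with the following property. Given $\mathcal C$, $\eta\in(0,1/2)$, $d\ge\log_2(\pi\ell/\eta^2)$ and a pair $(\bm\varphi,y)$, it runs in time $\poly(s,d,1/\eta)$ and estimates $q_{\bm\varphi}(y)$ to within $\eta2^{-n}$. It succeeds with probability at least $1-6\eta$ over a uniform grid point $\bm\varphi$, a uniform string $y$, and its own coins.
\end{corollary}

\begin{proof}
Compose the assumed sampler with the readout of \Cref{thm:main}, with total error $\eta^2$. Call the resulting law $P$. Moving the angles within a grid cell changes $q_{\bm\varphi}$ by at most $\pi\ell2^{-d}\le\eta^2$. Hence
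\[
\sum_{\bm\varphi,y}\bigl|P(\bm\varphi,y)-2^{-d\ell}q_{\bm\varphi}(y)\bigr|\le4\eta^2.
\]
Stockmeyer's algorithm \cite{stockmeyer} uses an $\mathsf{NP}$ oracle to compute $P(\bm\varphi,y)$ with relative error $\eta^2$ and failure probability $\eta$. Multiply its answer by $2^{d\ell}$. Outside that failure event, the mean error is at most $5\eta^22^{-n}$. Markov's inequality finishes the proof.
\end{proof}

This estimation problem is the one whose $\#\mathsf P$-hardness is conjectured in qubit proposals for quantum advantage. If it is $\#\mathsf P$-hard for even one family of parametrized circuits, then neither type of boson sampler can be simulated unless the polynomial hierarchy collapses. One example is the lattice model with uniformly random angles of \cite{haferkamp}, where anticoncentration and exact average-case hardness are known. No assumption on permanents or hafnians is needed. The corollary concerns algorithms that work on our structured interferometers, and makes no claim about Haar-random ones.

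\begin{remark}[Classical training]
The samplers of \Cref{thm:main} remain within the classically trainable families. Parity expectations of their raw counts can be computed in type G \cite{kolarovszki,rubio} and estimated to additive error in type F \cite{limoh}. As in \cite{kurkin}, this gives access to maximum mean discrepancy losses before the readout. It does not give access to losses after it.
\end{remark}

\section{Discussion and open problems}\label{sec:discussion}

A fixed efficient readout lets a polynomial-size boson sampler reproduce any qubit Born machine at random parameters. The entangling gates succeed with probability arbitrarily close to one, although no optical element depends on a measurement outcome. Several questions remain.

First, the device draws the angles. Our theorem does not deploy a trained qubit model at prescribed parameters, and it does not show that boson sampling can solve $\mathsf{BQP}$-complete problems. All Clifford gates in \Cref{lem:graph} are already prescribed. One prescribed non-Clifford rotation, such as $e^{\pm i\pi Z/8}$ with a known sign, would be the natural next step toward worst-case IQP circuits.

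Second, we need bright modes. With single-photon inputs every mode has mean occupation at most one, so the oscillators of \Cref{sec:references} are unavailable. We do not know whether \Cref{thm:main} holds for the dilute single-photon model of \cite{kurkin}, or for bounded squeezing.

Finally, the construction assumes lossless optics and exact photon counting, and its polynomials have high degree. A single lost photon corrupts a charge. Whether a non-adaptive construction can tolerate a constant loss rate is open.

\appendix
\section{Finite local oscillators}\label{app:devices}

\begin{proof}[Proof of \Cref{lem:devices}]
By phase covariance assume $\beta>0$. Purify the input to a state $\psi$ of the signal $a$ and a reference system. Let $a'$ be the oscillator mode and put $\Psi=\psi\otimes\ket\beta$.

\emph{Homodyne detection.} The difference of the counts behind a balanced beam splitter, divided by $\sqrt2\beta$, measures
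\[
Y=\frac{a^\dagger a'+a'^\dagger a}{\sqrt2\,\beta}.
\]
Since $(a'-\beta)\ket\beta=0$ and $\|(a'^\dagger-\beta)\ket\beta\|=1$, every $\phi$ satisfies
\[
\|(Y-\hat x)(\phi\otimes\ket\beta)\|=\frac{\|a\phi\|}{\sqrt2\,\beta}.
\]
Also $\|ae^{it\hat x}\psi\|\le\sqrt E+|t|$. Duhamel's formula gives
\[
\|(e^{itY}-e^{it\hat x})\Psi\|\le|t|(\sqrt E+|t|)/\beta.
\]
Let the postprocessing add Gaussian noise of standard deviation $\sigma=\delta/\sqrt E$. For $O=Y$ or $O=\hat x$, the unnormalized state of the reference system at outcome $y$ is
\[
\rho_O(y)=\frac1{2\pi}\int e^{-\sigma^2t^2/2-ity}\,\operatorname{Tr}_{aa'}\bigl(e^{itO}\ketbra{\Psi}{\Psi}\bigr)\,dt.
\]
Therefore $\|\rho_Y(y)-\rho_{\hat x}(y)\|_1\le C\sqrt E/(\sigma^3\beta)$ for every $y$. If $\beta\ge E^3/\delta^5$, the integral of this bound over $|y|\le\sqrt E/\delta$ is $O(\delta)$. By Chebyshev's inequality, $\rho_{\hat x}$ has mass $O(\delta^2)$ outside this interval. Both have total mass one, so $\rho_Y$ has mass $O(\delta)$ there.

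Adding the noise to an ideal measurement is the same as first translating the signal by that noise. This changes the state by at most $\sigma\|\hat p\psi\|=O(\delta)$. Rescaling $\delta$ proves the claim.

\emph{Heterodyne detection.} Mix the signal with vacuum on a balanced beam splitter, and homodyne conjugate quadratures of the two outputs. The known phase of $\beta$ only rotates the outcome and is removed in postprocessing.

\emph{Displacement.} Let $U_\tau$ be a beam splitter of reflectivity $\tau$. Then
\[
U_\tau\Psi=\bigl(D(\sqrt\tau\beta)\otimes D(\sqrt{1-\tau}\,\beta)\bigr)\,U_\tau(\psi\otimes\ket0).
\]
Moreover $\|(U_\tau-1)(\psi\otimes\ket0)\|\le\arcsin(\sqrt\tau)\,\|a\psi\|\le\delta$. Counting the second output and discarding the count, after the charge correction, leaves the displaced signal with error at most $\delta$.
\end{proof}

\end{document}
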